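# Weak signals in ultrahigh-dimensional regression with independent Gaussian predictors: the exact value of a thresholded correlation matrix

Claude

*Autonomous unpublished manuscript*

**SUMMARY.** Covariance-insured screening searches for weak signals using marginal covariances and a thresholded sample correlation matrix. We determine the best screening exponent that any procedure can attain from these statistics. We assume independent Gaussian predictors, Gaussian errors, a fixed number of strong signals, weak signals of negligible total variance, and $(\log n)^2\ll\log p\le n^{1/10}$. The threshold matters only through $\rho$, the expected sum of squares of the spurious correlations retained in one row. For $\rho\le1$, no procedure improves on the exponent of marginal screening. For $\rho>1$, the spurious correlations help, and the optimal exponent follows an explicit curve that tends to the full-data exponent. A randomized polynomial-time procedure based on long paths in the correlation graph attains this curve. We also show that the fraction of the variance of a discarded correlation that can be recovered tends to $\{(1-1/\rho)_+\}^2$.

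**KEY WORDS:** covariance thresholding, Kesten–Stigum threshold, random geometric graph, variable screening, weak signal detection.

## 1 Introduction

Consider the linear model
$$\mathbf y=\mathbf X\boldsymbol\beta+\boldsymbol\varepsilon, \tag{1}$$
where $\mathbf X$ is an $n\times p$ random matrix with columns $X_1,\ldots,X_p$, the errors have variance $\sigma^2$, and $p$ is much larger than $n$. A few coefficients, indexed by $\mathcal S_1$, are strong. The other nonzero coefficients are of order $\sqrt{\log p/n}$.

Li, Hong, Ahmed and Li (2018) search for weak signals by combining marginal covariances with a thresholded sample covariance or correlation matrix. They use the thresholded matrix to locate population dependence, and regard its other nonzero entries as errors. This leaves a basic question open. How well can weak signals be found from these statistics by any method, and how does the answer depend on the threshold?

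The question is not trivial even for independent predictors. The marginal covariance of $X_j$ with $\mathbf y$ contains the term $\sum_{i\in\mathcal S_1}\beta_iX_j^{\rm T}X_i/n$, which is as large as the noise. With the full data this term can be subtracted, and the noise variance is $\sigma^2$. Marginal screening leaves it in, and faces the variance $\tau^2=\sigma^2+\|\boldsymbol\beta_{\mathcal S_1}\|^2$. Thresholding discards almost all the entries needed for the subtraction.

We show that these entries can be partly rebuilt from the spurious correlations that survive among the *null* variables. Let $\rho$ be the limiting expected sum of squares of the surviving off-diagonal entries in a row, and put
$$q=\Big(1-\frac1\rho\Big)_+,\qquad J(\rho)=\frac{1-q}{\tau^2}+\frac{q}{\tau^2-q\|\boldsymbol\beta_{\mathcal S_1}\|^2}. \tag{2}$$
Suppose that predictors and errors are independent Gaussians, that the strong coefficients are fixed, and that $(\log n)^2\ll\log p\le n^{1/10}$. Consider weak signals of size $\sqrt{2r\log p/n}$ and negligible total variance. We prove that they can be retained in a list of $p^\nu$ variables if $\nu>(1-rJ)_+$, and that no procedure can guarantee this if $\nu<1-rJ$. Thus $1/J$ is the exact effective noise variance. It equals $\tau^2$ up to $\rho=1$ and then decreases strictly to $\sigma^2$.

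Marginal screening was studied by Fan and Lv (2008) and Genovese et al. (2012), and sharp selection exponents with full data by Ji and Jin (2012). For regression from summary statistics, Li, Cai and Li (2022) treat a covariance matrix estimated from an external sample. Zhao et al. (2024) analyze particular block-wise estimators. Our bound concerns all uses of the in-sample thresholded matrix.

That matrix is a weighted random geometric graph. For the related unweighted graph, Mao and Zhang (2024) give an impossibility result for recovering latent inner products, and Fernandez and Zhu (2026) give spectral recovery guarantees. Those results identify orders of magnitude. To our knowledge, the critical constant, the limiting reconstruction error and formula (2) are new.

Several ideas in the proofs come from elsewhere. The condition $\rho>1$ is that of Kesten and Stigum (1966); see Mossel et al. (2013) for Gaussian trees. The overlap $1-1/\rho$ is familiar from spiked random matrices. Comparison with a tree, and local refinement of a global estimate, were used for community detection by Mossel et al. (2015, 2016). Self-avoiding path sums are due to Massoulié (2014), and Hopkins and Steurer (2017) computed them by color coding. Liu et al. (2022) studied posteriors on trees in geometric graphs. Our treatment of absent edges is a form of quiet planting (Achlioptas and Coja-Oghlan, 2008).

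Section 2 describes the procedure and Section 3 states the results. Section 4 evaluates (2) in an example, and Section 5 discusses limitations. The proofs are in the Appendix.

## 2 Methods

### 2.1 Notation

We write $a\cdot b$ for the inner product and $\|\cdot\|$ for the Euclidean norm or the $L^2$ norm on the unit sphere. The sphere carries the uniform probability measure, denoted by vol. Positive constants $c,C$ may change from line to line.

Let $x_j=X_j/\|X_j\|$, so that the sample correlations are $R_{jk}=x_j\cdot x_k$. For a threshold $\alpha$, let $\tilde R_{jk}=R_{jk}1\{|R_{jk}|\ge\alpha\}$. Distinct variables $j$ and $k$ are adjacent if $\tilde R_{jk}\ne0$. If $\theta$ is the inner product of two independent uniform unit vectors, define
$$\mu=P(|\theta|\ge\alpha),\qquad \lambda=E\big[\theta^21\{|\theta|\ge\alpha\}\big],\qquad \rho_n=p\lambda,$$
and let $h(t)=t\,1\{|t|\ge\alpha\}/\lambda$.

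### 2.2 Defining the signals and the available statistics

The support of $\boldsymbol\beta$ consists of the strong signals $\mathcal S_1$ and the weak signals $\mathcal S_2$. A *screening rule* is a possibly randomized subset $\hat{\mathcal S}$ of $\{1,\ldots,p\}$ computed from
$$\mathcal D=\big(\tilde{\mathbf R},\ \mathbf X^{\rm T}\mathbf y,\ \|\mathbf y\|,\ \|X_1\|,\ldots,\|X_p\|\big).$$

### 2.3 Path-insured screening (PIS)

**Step 1 (Detection of $\mathcal S_1$).** Let $\hat\beta_i=X_i\cdot\mathbf y/n$, $\hat\tau^2=\|\mathbf y\|^2/n$ and $\hat{\mathcal S}_1=\{i:|\hat\beta_i|\ge n^{-1/4}\}$. If $\rho\le1$, then $q=0$ and we go to Step 4. Otherwise, split the remaining indices by a fixed rule into sets $\mathcal H_1,\mathcal H_2$ of size $\lfloor p/n\rfloor$ and a set $\mathcal V$ of size $N$.

**Step 2 (Long paths from strong signals).** For $i\in\hat{\mathcal S}_1$ and a unit vector $z$, let
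$$F_i^0(z)=N^{-(L-1)}\sum h(x_i\cdot x_{v_1})h(x_{v_1}\cdot x_{v_2})\cdots h(x_{v_{L-1}}\cdot z),$$
where the sum is over distinct $v_1,\ldots,v_{L-1}\in\mathcal V$.

We approximate this sum by color coding (Alon et al., 1995). Color $\mathcal V$ at random with $L-1$ colors, keep the terms whose colors are distinct, and divide by the probability of keeping a term. Average over $\lceil e^Ln^{30}\rceil$ colorings and truncate to $[-n^{20},n^{20}]$. Call the result $F_i(z)$.

**Step 3 (Short paths from candidates).** Give a self-avoiding path $P=(j,v_1,\ldots,v_\ell)$, with all $v_m\in\mathcal V$, the weight $w(P)=\prod h(x_u\cdot x_v)/N$. The product is over its edges. Let $x_P=x_{v_\ell}$, and sum over the paths from $j$ to define
$$z_j=\sum_Pw(P)x_P.$$
For $j\notin\hat{\mathcal S}_1$ and $i\in\hat{\mathcal S}_1$, let
$$G_{ji}=\frac1{n|\mathcal H_1||\mathcal H_2|}\sum_Pw(P)\sum_{u\in\mathcal H_1\setminus j}\ \sum_{u'\in\mathcal H_2\setminus j}h(x_P\cdot x_u)h(x_u\cdot x_{u'})F_i(x_{u'}).$$
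The vector $z_j$ is an unobserved noisy copy of $x_j$. Both $z_j\cdot\mathbf y$ and $G_{ji}$ can be computed from $\mathcal D$, and $G_{ji}$ estimates $z_j\cdot z_i$.

**Step 4 (Screening).** Rank the variables outside $\hat{\mathcal S}_1$ by $|U_j|$, where
$$U_j=\frac{(x_j-qz_j)\cdot\mathbf y}{\hat\tau^2}+\frac{q\big(z_j\cdot\mathbf y-q\sqrt n\sum_{i\in\hat{\mathcal S}_1}\hat\beta_iG_{ji}\big)}{\hat\tau^2-q\sum_{i\in\hat{\mathcal S}_1}\hat\beta_i^2}. \tag{3}$$
Retain $\hat{\mathcal S}_1$ and the highest-ranked variables, $\lfloor p^\nu\rfloor$ in all.

### 2.4 Selection of tuning parameters

With $\rho_0=N\lambda$, take $L=\lceil\log p/\log\rho_0\rceil$ and $\ell=\lceil60\log n/\log\rho_0\rceil$. These choices do not involve $\sigma$, $r$ or $\boldsymbol\beta$. If $\rho=\infty$, first raise the threshold until $\rho$ is a large constant.

Each coloring in Step 2 is handled by dynamic programming in time $2^Lp^{O(1)}$. With probability tending to one all degrees are at most $n$, so Step 3 involves $p^{o(1)}$ nonzero paths per variable. The running time is then polynomial in $p$, with an exponent depending on $\rho$.

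## 3 Asymptotic properties

We impose four conditions as $n\to\infty$.

(A1) The entries of $\mathbf X$ and $\boldsymbol\varepsilon/\sigma$ are independent $N(0,1)$, and $\sigma>0$ is fixed.

(A2) $\log p/(\log n)^2\to\infty$ and $\log p\le n^{1/10}$.

(A3) The number and the nonzero values of the strong coefficients are fixed. For a fixed $r>0$, $|\beta_j|=\sqrt{2r\log p/n}$ on $\mathcal S_2$, and $|\mathcal S_2|\log p=o(n)$.

(A4) $\rho_n\to\rho\in[0,\infty]$.

Under (A1), every edge is spurious. (A2) includes $p=\exp(n^a)$ for $0<a\le1/10$. In (A3), weak signals may greatly outnumber strong ones. (A4) holds along a subsequence for any choice of thresholds. At $\rho=1$, a variable has about $n/(2\log p)$ neighbors.

**Theorem 3.1.** *Assume (A1)–(A4), and let $J$ be given by (2).*

*(i) If $(1-rJ)_+<\nu\le1$, then PIS satisfies $P(\mathcal S_1\cup\mathcal S_2\subset\hat{\mathcal S})\to1$. When $\rho=\infty$, the constant in Section 2.4 is taken sufficiently large.*

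*(ii) Let $0\le\nu<1-rJ$, and let $P_j$ be the law under $\mathcal S_2=\{j\}$ and $\beta_j>0$. Every screening rule with $|\hat{\mathcal S}|\le p^\nu$ satisfies*
$$\frac1p\sum_{j\notin\mathcal S_1}P_j(j\in\hat{\mathcal S})\to0 .$$
*This remains true if the rule knows $\mathcal S_1$, $\boldsymbol\beta_{\mathcal S_1}$, $\sigma$ and $r$.*

The next result measures how much of the discarded matrix can be rebuilt. An entry $R_{12}$ has variance $1/n$.

**Theorem 3.2.** *Under (A1), (A2) and (A4),*
$$nE\big\{R_{12}-E(R_{12}\mid\tilde{\mathbf R})\big\}^2\to1-q^2 .$$
*For finite $\rho$, a randomized polynomial-time estimator attains this limit.*

Since $E\|\tilde{\mathbf R}-\mathbf I\|_F^2/p=(p-1)\lambda$, the number $\rho$ is also the estimation risk of $\tilde{\mathbf R}$ per variable. Theorem 3.1 therefore shows that estimating the correlation matrix and screening call for different thresholds.

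**Corollary 3.3.** *Assume (A1)–(A4), $\mathcal S_1\ne\emptyset$ and $r<\tau^2$. The marginal screening exponent $1-r/\tau^2$ can be improved if and only if $\lim E\|\tilde{\mathbf R}-\mathbf I\|_F^2/p>1$.*

## 4 A numerical example

Suppose the strong signals explain 90% of the variance of the response. Table 1 evaluates $\sigma^2J$, the efficiency relative to the full data. For every finite $\rho$ in the table, only a fraction $p^{-1+o(1)}$ or less of the correlations is retained.

Table 1: Limiting efficiency from formula (2)

| $\rho$ | $\le1$ | 2 | 10 | 100 | $\infty$ |
|---|---|---|---|---|---|
| $\sigma^2J$ | 0.100 | 0.141 | 0.484 | 0.909 | 1 |

## 5 Discussion

A weak signal can benefit from the correlation graph even when it is independent of every other predictor. The benefit travels along long chains of chance correlations through null variables. It appears exactly when the squared correlations along those chains reproduce at a rate above one.

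Our results have three limitations. They do not cover population correlation, and in particular the weak but correlated signals of Li, Hong, Ahmed and Li (2018). They need $p$ to grow faster than any power of $n$, because the proofs use large tree-like neighborhoods. They also concern screening: for $rJ\ge1$ we obtain lists of size $p^\nu$ for every $\nu>0$, but we do not prove exact selection. PIS establishes attainability, and its tuning has not been designed for practical use.

## 6 Appendix

We assume $0<\rho<\infty$ until the last paragraph. We begin with conventions and auxiliary lemmas.

**Definition 6.1.** An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(p^{-K})$ for every $K$. A random quantity is $o(1)$ w.o.p. if, for each fixed $\eta>0$, its norm is at most $\eta$ w.o.p.

Let $\mathcal C(x)=\{z:|z\cdot x|\ge\alpha\}$ be the cap of $x$. The density of $\theta$ is proportional to $(1-\theta^2)^{(n-3)/2}$, and $P(|\theta|\ge t)\le2e^{-nt^2/2}$. Hence
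$$n\alpha^2=(2+o(1))\log p,\qquad\mu=p^{-1+o(1)},\qquad p\mu\le\rho_n/\alpha^2=o(n).$$
Put $A=(\log p)^{3/2}/\sqrt n$, so that $nA^3\to0$. The probability $P(|\theta|>A)$ remains $O(p^{-K})$ for every $K$ after multiplication by $\lambda^{-O(\log p)}$. We call such contributions negligible.

We use three standard facts.

(F1) The Gram matrix of $o(n)$ independent uniform unit vectors in dimension at least $n/2$ is $\mathbf I+o(1)$ in operator norm, w.o.p. The same holds after appending a fixed number of given orthonormal vectors. This follows from the singular value bounds for Gaussian matrices (Vershynin, 2018, Theorem 4.6.1).

(F2) If $O$ is Haar orthogonal in dimension $n$ or $n-1$ and $D$ has bounded rank, then
$$Ee^{{\rm tr}(OD)}\le\exp\{(1+o(1))\|D\|_F^2/(2n)\}.$$
Indeed, a Gaussian matrix with boundedly many columns is a uniform frame times an independent matrix of mean $(1+o(1))\sqrt n\,\mathbf I$. Jensen's inequality gives the bound.

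(F3) Consider a centered Poisson sum in a Hilbert space, with variance at most $s^2$ and terms of norm at most $s$. Its norm is at most $s(\log p)^2$ w.o.p., by Bernstein's inequality (Pinelis, 1994).

Let $g=\lambda h^2$, so that $Eg(\theta)=1$. Let $h_l$ and $g_l$ be the kernels of the $l$-th powers of the integral operators with kernels $h(x\cdot z)$ and $g(x\cdot z)$. Put $h_l^\circ(t)=h_l(t)-nt$. Note that $E|h(\theta)|\le1/\alpha\le\sqrt n$ and
$$E_z[h(x\cdot z)z]=x. \tag{4}$$

**Lemma 6.2.** *(a) Take at most four unit vectors with pairwise inner products in $[-A,A]$. Where all arguments lie in $[-A,A]$, the joint density of their inner products with a uniform $z$ is at most twice the product of the marginal densities.*

*(b) ${\rm vol}\{\mathcal C(x)\cap\mathcal C(x')\}$ is at most $3\mu^2$ if $|x\cdot x'|\le A$. It is at most $p^{-1-c'}$ if $|x\cdot x'|\le1-c$, where $c'>0$ depends on $c$.*

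*(c) For $2\le l=O(\log p)$, both $|h_l|$ and $g_l$ are at most $16n^2$ on $[-A,A]$, and $\|h_l^\circ\|\le4n(CA^2)^{l-2}$.*

*Proof.* For $m$ vectors with Gram matrix $K$, the density at $t$ is
$$(1+o(1))(n/2\pi)^{m/2}(\det K)^{-1/2}(1-t^{\rm T}K^{-1}t)^{(n-m-2)/2}.$$
As $nA^3\to0$, this equals $(1+o(1))(n/2\pi)^{m/2}e^{-n\|t\|^2/2}$ on the cube. This gives (a) and the first part of (b).

A point in both caps satisfies $|z\cdot(x\pm x')|\ge2\alpha$ for one sign. If $|x\cdot x'|\le1-c$, this has probability at most $4\exp\{-n\alpha^2/(2-c)\}$, which completes (b).

By the Funk–Hecke formula, the eigenvalue of $h$ on harmonics of degree $k$ is $E[h(\theta)P_k(\theta)]$. Here $P_k(t)=E(t+{\rm i}\sqrt{1-t^2}\,\zeta)^k$, and $\zeta$ is a coordinate of a uniform unit vector in $\mathbb R^{n-1}$. The eigenvalue is $1$ for $k=1$ and $0$ for even $k$. For $k\ge3$ and $|t|\ge\alpha$, we have $|P_k(t)|\le E(t^2+\zeta^2)^{3/2}\le C|t|^3$. So the other eigenvalues are at most $CA^2$ in absolute value.

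By (a), $|h_2|\le3n$ and $g_2\le3$ on $[-A,A]$. Hence $\|h_2\|\le4n$, which gives the bound on $\|h_l^\circ\|$. One more integration gives $|h_3|\le4n^{3/2}$ and $g_l\le4$ for $l\ge3$. Finally, $|h_l|\le\|h_2\|\|h_{l-2}\|\le16n^2$ for $l\ge4$. □

In an *ideal forest* of a given depth, each vertex above the last generation is called *interior*. An interior vertex $v$ has a Poisson number of children with mean $N\mu$, placed independently and uniformly in $\mathcal C(x_v)$. Write $\theta_u=x_u\cdot x_v$ for a child $u$ of $v$. By Bernstein's inequality, w.o.p. every interior vertex has $o(n)$ children and
$$\sum_u\theta_u^2=N\lambda+O(n^{-1/4}). \tag{5}$$

**Lemma 6.3.** *Take $p^{o(1)}$ roots with pairwise inner products in $[-A,A]$. Take a pool of independent uniform points whose size is within $p^{o(1)}$ of $N\le p$. Explore the graph breadth first to depth $O(\log n)$.*

*Outside an event of probability $p^{-1+o(1)}$, the result can be coupled to equal an ideal forest, with no further edges among its vertices except possibly between roots. Given the exploration, the other points are independent and uniform outside the caps of the interior vertices.*

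*Proof.* The last statement holds at every stage of the exploration. By (A2), the ideal forest has at most $M=p^{o(1)}$ vertices w.o.p. A child has density at most $1/\mu$, so all pairwise inner products lie in $[-A,A]$ w.o.p.

When a vertex is explored, its actual children form a binomial sample from the unexplored part of its cap. By Lemma 6.2(b), the part already explored has volume at most $3M\mu^2$. The Poisson approximation therefore costs $p^{o(1)}(\mu+p\mu^2)=p^{-1+o(1)}$ in total variation. A child falls in the cap of a given other vertex with probability at most $3\mu$. Summing over vertices and pairs proves the claim. □

Independent uniform roots satisfy the hypothesis, and are nonadjacent, outside an event of probability $p^{-1+o(1)}$.

**Lemma 6.4.** *In dimension $n$ or $n-1$, fix a vector $a$ with $c\le\|a\|\le1$. For $o(n)$ indices $u$, let $a_u=\vartheta_ua+\xi_u$ with $\xi_u\perp a$. The numbers $\vartheta_u$ and $\|\xi_u\|$ are given, with $\|\xi_u\|=1-o(1)$, $\max|\vartheta_u|=o(1)$ and $\sum\vartheta_u^2\le C$. Suppose that the pairs $(\xi_u,V_u)$ are independent, with laws invariant under orthogonal maps fixing $a$. Let $\Pi$ be the projection onto $a^\perp$. The following hold w.o.p.*

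*(a) $\|\Pi\sum\vartheta_uV_u\|^2=(1+o(1))\sum\vartheta_u^2\|\Pi V_u\|^2$.*

*(b) Suppose also that $\|V_u\|\le C$ w.o.p., and that the law of $V_u$ given $a_u$ is invariant under orthogonal maps fixing $a_u$. Then $\max|V_u\cdot a|=o(1)$, and the component of $\sum\vartheta_uV_u$ along $a$ is*
$$\Big\{\sum\vartheta_u^2\,V_u\cdot a_u/\|a_u\|^2+O(n^{-1/4})\Big\}a .$$

*Proof.* Given their lengths, the vectors $\Pi V_u$ have independent uniform directions, so (a) follows from (F1). For (b), $V_u\cdot a$ equals $\vartheta_u\|a\|^2V_u\cdot a_u/\|a_u\|^2$ plus a remainder. Conditionally on the $a_u$, $\|V_u\|$ and $V_u\cdot a_u$, the remainders are independent and centered. They are sub-Gaussian with variance proxy $C/n$. □

In the next two lemmas $\rho>1$, and we use the true $\mathcal S_1$ in place of $\hat{\mathcal S}_1$. The two agree with probability tending to one, because $\max_j|\hat\beta_j-\beta_j|=O_P(\sqrt{\log p/n})$.

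**Lemma 6.5.** *With probability tending to one, $\|E_z[F_i(z)z]-z_i\|\le Cn^{-5}$ for all $i\in\mathcal S_1$.*

*Proof.* Let $z^{(l)}$ be defined like $z_i$, with paths of length $l\le L$. Expand $E[z^{(l)}\cdot z^{(l')}]$ over pairs of paths.

The common vertices and edges of a pair form $s+1$ disjoint subpaths, possibly single vertices, one of which contains $i$. Let $e$ be the number of common edges. The *pattern* of the pair records the positions, lengths and orientations of these subpaths. There are at most $(CL^3)^{s+1}$ patterns for each $s$.

A pattern uses $l+l'-e-s$ vertices of $\mathcal V$, and each common edge carries $h^2=g/\lambda$. Up to a factor $1-O(L^2/N)$, its contribution is $\rho_0^{-e}N^{-s}$ times the expectation of a product. The factors are the kernels $h$ and $g$, and the inner product of the two endpoints.

Cut both paths at the ends of the common subpaths, and integrate out the inner vertices of each resulting segment. At most $3(s+1)$ kernels $h_m$ or $g_m$ remain, on a graph with at most $2s+4$ vertices and degrees at most four. Apart from a negligible contribution, all inner products among these vertices lie in $[-A,A]$.

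Bound the kernels with $m\ge2$ by Lemma 6.2(c). The kernels with $m=1$ join distinct pairs of vertices, and we integrate them one vertex at a time using Lemma 6.2(a). The expectation is at most $(Cn^6)^{s+1}$ in absolute value. Thus the absolute contributions of the patterns with a given $s$ sum to at most
$$n^{7(s+1)}N^{-s}. \tag{6}$$

If $s=0$, the paths share only an initial segment, and the expectation is $1$ by (4). Hence
$$E[z^{(l)}\cdot z^{(l')}]=\sum_{e=0}^{l\wedge l'}\rho_0^{-e}+O(p^{-1+o(1)}).$$
It follows that $E\|z^{(L-1)}-z_i\|^2\le Cn^{-60}$. By (4), $z^{(L-1)}=E_z[F_i^0(z)z]$.

The expansion of $E\|F_i^0\|^2$ involves the patterns with a common endpoint, with an extra factor $N$. Now $s=0$ means that the paths coincide, so (6) gives
$$E\|F_i^0\|^2\le N\rho_0^{-L}+2n^{14}\le3n^{14}.$$

The covariance of two normalized coloring indicators depends only on the pattern, and is at most $e^L$ in absolute value. So the averaged color-coded sum has mean squared $L^2$ error at most $3n^{-16}$. Finally, truncating a function $f$ at $n^{20}$ changes it by at most $\|f\|^2n^{-20}$ in $L^1$. Markov's inequality completes the proof. □

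**Lemma 6.6.** *In an ideal tree with root $j$, w.o.p. $z_j\cdot x_j=1+o(1)$ and $\|z_j\|^2=1/q+o(1)$. Let $\mathcal E$ be the event in Lemma 6.5. In the actual graph, uniformly over $j\notin\mathcal S_1$ and $i\in\mathcal S_1$,*
$$P\big(\mathcal E,\ |G_{ji}-z_j\cdot z_i|>n^{-4}\big)\le p^{-1+o(1)}.$$

*Proof.* On a tree, the path sums obey $z_v=\rho_0^{-1}\sum_u\theta_uz_u$, with $z_u=x_u$ in the last generation. By (5) and Lemma 6.4, a vertex at height $l$ has $z_v\cdot x_v=1+O(ln^{-1/4})$ and
$$\|z_v\|^2=1+\rho_0^{-2}\sum_u\theta_u^2\|z_u\|^2+o(1).$$
This recursion is a contraction with limiting fixed point $1/q$, which proves the first claim.

Let $w_v$ be the weight of the path from $j$ to $v$. By (5), the squared weights at depth $l\le\ell$ sum to at most $2\rho_0^{-l}$. The functions
$$\Psi_l(z)=\sum_{v\text{ at depth }l}w_v\,h^\circ_{\ell-l+2}(x_v\cdot z)$$
form a martingale in $L^2$. By Lemma 6.2(c), $\|\Psi_0\|\le Cn\rho_0^{-\ell/2}$, and (F3) applies to each increment with $s=Cn\rho_0^{-\ell/2}$. Therefore $\|\Psi_\ell\|\le n^{-28}$ w.o.p. Lemma 6.3 transfers these conclusions to the actual graph.

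Now condition on $x_j$, the colorings and all points outside $\mathcal H_1\cup\mathcal H_2$. Then $F_i$ is a fixed function bounded by $n^{20}$. Apply Lemma 6.3 to the step into $\mathcal H_1$ and then to the step into $\mathcal H_2$.

Each step multiplies a weight by at most $n$. A vertex has at most one child on average, and at most $n$ children w.o.p. Since the squared weights at depth $\ell$ sum to at most $2n^{-60}$, (F3) applies to both steps with $s=Cn^{-7.5}$. Hence, outside an event of probability $p^{-1+o(1)}$,
$$nG_{ji}=n\,z_j\cdot E_z[F_i(z)z]+E_z[\Psi_\ell(z)F_i(z)]+O(n^{-7}).$$
The middle term is at most $n^{-8}$ in absolute value. Lemma 6.5 finishes the proof. □

*Proof of Theorem 3.1(i).* Take $j$ and all signals as roots in Lemma 6.3. If $j$ is null, its ideal tree is rotation invariant and independent of $\mathbf y$ and of the other trees. By Lemma 6.6, we may replace $U_j$, with error $o(1)$, by
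$$(x_j-qz_j)\cdot\frac{\mathbf y}{\hat\tau^2}+qz_j\cdot\frac{\mathbf y-q\sqrt n\sum\hat\beta_iz_i}{\hat\tau^2-q\sum\hat\beta_i^2}.$$

The Gram matrix of $x_j-qz_j$ and $qz_j$ tends to ${\rm diag}(1-q,q)$. The part of $z_i$ orthogonal to $x_i$ has a uniform direction, given $\mathbf y$ and the other trees. Therefore, w.o.p.,
$$n^{-1}\Big\|\mathbf y-q\sqrt n\sum\hat\beta_iz_i\Big\|^2=\tau^2-q\|\boldsymbol\beta_{\mathcal S_1}\|^2+o(1).$$
Applying (F2) to a rotation of the tree of $j$ gives, for fixed $s>0$,
$$P\big(\mathcal E,\ |U_j|>\sqrt{2sJ\log p}\big)\le p^{-s+o(1)}+p^{-1+o(1)}.$$
Choose $1-\nu<s<rJ$. By Markov's inequality, only $o_P(p^\nu)$ null variables exceed this level.

If $j\in\mathcal S_2$, put $\mathbf y'=\mathbf y-\beta_jX_j$, which is independent of the tree of $j$. By (F2), the quantities $x_j\cdot\mathbf y'$, $z_j\cdot\mathbf y'$ and $\sqrt n\,z_j\cdot z_i$ are at most $\eta\sqrt{\log p}$ in absolute value, except with probability $p^{-c(\eta)}$. Then
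$$|U_j|\ge(J\sqrt{2r}-C\eta)\sqrt{\log p}.$$
For small $\eta$ this exceeds the level above. Since $|\mathcal S_2|=p^{o(1)}$, a union bound proves (i) for $\rho>1$. For $\rho\le1$, the same argument applies with $q=0$ and no trees. □

We turn to the lower bound. Fix $j\notin\mathcal S_1$, and let $P_0$ be the law with no weak signal. From now on $\ell$ is a fixed integer, the roots are $\mathcal R=\mathcal S_1\cup\{j\}$, and the ideal forest has depth $\ell$ and $N=p$. We write $\beta$ for the coefficient vector on $\mathcal R$ under $P_0$, so $\beta_j=0$.

Let $Y$ consist of:

- $\mathbf y$ and all column norms;
- the labeled forest, with the inner products along its edges;
- $x_v\cdot\mathbf y$ for every vertex of the forest;
- the positions of the last generation.

Let $\Phi$ be the positions of the points outside the forest. Outside the exceptional event of Lemma 6.3, $\mathcal D$ is a function of $(Y,\Phi)$.

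Let $a_v$ be the projection of $x_v$ onto $\mathbf y^\perp$. The Gram matrix of $(a_i)_{i\in\mathcal R}$ is w.o.p. $\Gamma+o(1)$, where $\Gamma=\mathbf I-\beta\beta^{\rm T}/\tau^2$.

For an interior vertex $v$, let $\Delta_v$ be the residual of $x_v$ after projection onto the span of $\mathbf y$, its children and its parent. For a root, use all the other roots in place of the parent. Let $\mathcal F_v$ be generated by $Y$, the Gram matrix of the roots and all other positions in the forest.

The joint density depends on $x_v$ only through its inner products with the vectors just listed. Hence, given $\mathcal F_v$, the vector $x_v-\Delta_v$ and the length of $\Delta_v$ are known, and $\Delta_v$ has a uniform direction. The subspace in which it lies has dimension $n-o(n)$ w.o.p.

Define
$$q_0=1,\qquad q_l=\frac{\rho q_{l-1}}{1+\rho q_{l-1}},\qquad\gamma=\rho q_{\ell-1},\qquad Q=\Gamma-(\Gamma^{-1}+\gamma\mathbf I)^{-1}.$$
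The $q_l$ decrease to $q$, so $\gamma\to(\rho-1)_+$ as $\ell\to\infty$.

**Lemma 6.7.** *Under $P_0$, w.o.p. $\|\Delta_v\|\ge c$ for all interior $v$. There are $Y$-measurable vectors $\hat a_i$, $i\in\mathcal R$, with the following property. If $(a_i')$ is a conditionally independent copy of $(a_i)$ given $Y$, then w.o.p.*
$$a_i\cdot a'_k,\quad a_i\cdot\hat a_k,\quad\hat a_i\cdot\hat a_k\quad\text{all equal}\quad Q_{ik}+o(1). \tag{7}$$
*An orthogonal map that fixes $\mathbf y$, applied to the tree of $j$, acts on $\hat a_j$ in the same way and leaves the other $\hat a_i$ unchanged.*

*Proof.* All estimates below hold w.o.p. Condition on $\mathbf y$ and on the scalar entries of $Y$. For a child $u$ of $v$, write $a_u=\vartheta_ua_v+\xi_u$ with $\xi_u\perp a_v$. Then $\vartheta_u=O(A)$ and $\|\xi_u\|=1-o(1)$ are known, and the $\xi_u$ have independent uniform directions in $\mathbf y^\perp\cap a_v^\perp$.

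The difference $\vartheta_u-\theta_u$ is a bounded multiple of $(x_u-\theta_ux_v)\cdot\mathbf y/\|\mathbf y\|$. Its squares sum to $o(1)$ by (F1), so $\sum_u\vartheta_u^2=\rho+o(1)$. Put $m_v=\sum_u\vartheta_u\xi_u$.

*The residuals.* By (F1), the $\xi_u$ are orthonormal and orthogonal to the parent or the other roots, up to $o(1)$ in the operator norm of the Gram matrix. The limiting Gram matrix is well conditioned, so projections may be computed as if this were exact.

In that case, for a root $i$, the vector $(\Gamma^{-1}a)_i-m_i$ lies in the span of the $a_k$ and the children. It is orthogonal to the children and the other roots, and has inner product one with $a_i$. The same calculation with $\Gamma=\mathbf I$ applies to a nonroot $v$. Consequently,
$$\{(\Gamma^{-1})_{ii}+\rho\}\Delta_i=(\Gamma^{-1}a)_i-m_i+o(1),\qquad(1+\rho)\Delta_v=a_v-m_v+o(1). \tag{8}$$
In particular, $\|\Delta_v\|\ge c$ for all interior $v$.

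*A recursion up the tree.* In the last generation put $\hat a_v=a_v$ and $B_v=M_v=0$. At an interior vertex define
$$Z_v=\sum_u\vartheta_u\hat a_u,\qquad M_v=\sum_u\vartheta_uB_u.$$
If $v$ is a nonroot at height $l\ge1$, put
$$\hat a_v=\frac{Z_v}{1+\rho q_{l-1}},\qquad B_v=\frac{(1+\rho)\Delta_v+M_v}{1+\rho q_{l-1}}.$$
Thus $Z_v$ is $Y$-measurable, and $M_v$ is a $Y$-measurable linear combination of residuals of nonroots. We claim that these vectors are bounded and that nonroots at height $l$ satisfy
$$\hat a_v\cdot a_v=q_l+o(1),\qquad M_v\cdot a_v=o(1),\qquad\|a_v-\hat a_v-B_v\|=o(1). \tag{9}$$

This is clear at height zero. Suppose it holds for the children $u$ of $v$, at height $l$. The vectors $\hat a_u$ and $M_u$ are equivariant functions of the subtree of $u$, so Lemma 6.4(b) applies to them. It follows that $Z_v$ is bounded and has component $(\rho q_l+o(1))a_v$ along $a_v$. Since $\Delta_u\perp a_v$ exactly, it also follows that $M_v\cdot a_v=o(1)$.

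Therefore $\sum\vartheta_u(a_u-\hat a_u-B_u)$ has component $(\rho-\rho q_l+o(1))a_v$ along $a_v$. By Lemma 6.4(a) and (9), its orthogonal component is $o(1)$. We obtain
$$Z_v+M_v=\rho q_l\,a_v+m_v+o(1). \tag{10}$$
For a nonroot, (8) and (10) give (9) at height $l+1$.

At the roots, define $\hat a=(\Gamma^{-1}+\gamma\mathbf I)^{-1}Z$. The assertion about orthogonal maps holds because $\beta_j=0$. By (8) and (10),
$$a_i-\hat a_i=\sum_{k\in\mathcal R}(c_{ik}\Delta_k+c'_{ik}M_k)+o(1) \tag{11}$$
for constants $c_{ik}$ and $c'_{ik}$.

*The overlaps.* Let $W$ be a bounded vector that is independent of the forest given $Y$. Let $\mathcal A=\{W\cdot(a_i-\hat a_i)>\eta\}$. Restrict to the $Y$-measurable event that the forest has $p^{o(1)}$ vertices and all $|\vartheta_u|\le1$. On this event every vector in (11) has norm at most $p^{o(1)}$.

The event $\mathcal A$ depends only on $Y$, $W$ and the roots. Conditioning on $(\mathcal F_v,W)$ for each interior nonroot $v$ shows that $E[1_{\mathcal A}W\cdot M_k]=0$. Also $W\cdot\Delta_k=o(1)$ w.o.p., because $\Delta_k$ has a uniform direction. So (11) yields, for every $K$,
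$$\eta P(\mathcal A)\le\tfrac\eta2P(\mathcal A)+O(p^{-K}).$$
Applying this to $\pm W$ gives $W\cdot(a_i-\hat a_i)=o(1)$ w.o.p.

Take $W=a'_k$, and then $W=\hat a_k$ truncated at a constant length. This shows that the three quantities in (7) agree up to $o(1)$. The part of $Z_i$ orthogonal to $a_i$ has a uniform direction given the roots, so $Z_i\cdot a_k=\gamma\Gamma_{ik}+o(1)$. Their common value is therefore given by $\gamma(\Gamma^{-1}+\gamma\mathbf I)^{-1}\Gamma=Q$. □

The points of $\Phi$ avoid the caps of the interior vertices, and these holes might reveal the interior positions. Let $E^{\rm hole}$ refer to the ideal forest under $P_0$ with this law for $\Phi$. Let $E^{\rm full}$ refer to the same forest, with the points of $\Phi$ independent and uniform on the whole sphere.

**Lemma 6.8.** *Let $\varphi$ be a function of $Y$ and the Gram matrix of the roots, with $0\le\varphi\le p^C$ and $E\varphi\le1$. Let $0\le\psi\le1$ be a function of these quantities and $\Phi$. Uniformly in $\varphi$ and $\psi$,*
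$$E^{\rm hole}[\varphi\psi]-E^{\rm full}[\varphi\psi]\to0 .$$

*Proof.* Remove the holes one at a time. When removing the hole of $v$, condition on $\mathcal F_v$, which determines $\varphi$ and all other holes.

Let $\omega$ be the uniform law outside the other remaining holes, whose total volume is $o(1)$ w.o.p. The likelihood ratio for adding the hole of $v$ is the conditional average over $x_v$ of
$$\prod_{z\in\Phi}\frac{1\{z\notin\mathcal C(x_v)\}}{1-\omega(\mathcal C(x_v))}.$$
Its second moment is at most $E\exp[4p\,{\rm vol}\{\mathcal C(x)\cap\mathcal C(x')\}]$, where $x$ and $x'$ are conditionally independent copies of $x_v$.

When $\|\Delta_v\|\ge c$, we have $|x\cdot x'|\le1-c^2/2$ except with probability $e^{-c_1n}$. By Lemma 6.2(b) and $p\mu=o(n)$, the second moment is at most
$$\exp(4p^{-c_2})+\exp(4p\mu-c_1n)\le1+p^{-c_3}.$$
Thus one step changes the conditional law of $\Phi$ by at most $p^{-c_3/2}$ in total variation. There are $p^{o(1)}$ steps. The exceptional events have probability $O(p^{-K})$ for every $K$, which absorbs the factor $p^C$. □

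*Proof of Theorem 3.1(ii).* Let $b=\sqrt{2r\log p/n}$, $e=\mathbf y-\sum_{i\in\mathcal S_1}\beta_iX_i$ and $H=X_j\cdot e$. In both the actual and the ideal model, the likelihood ratio of $P_j$ to $P_0$ is
$$\Lambda=\exp\{bH/\sigma^2-b^2\|X_j\|^2/(2\sigma^2)\}.$$
It is a function of $Y$ and the Gram matrix of the roots, and $E_0\Lambda^2=p^{O(1)}$. We bound $\bar\Lambda=E_0(\Lambda\mid Y)$ in the ideal model.

Put $\hat y=\mathbf y/\|\mathbf y\|$. Then
$$H=(X_j\cdot\hat y)(e\cdot\hat y)-\|X_j\|\,a_j\cdot\sum_{i\in\mathcal S_1}\beta_i\|X_i\|a_i .$$
Define $H'$ and $\hat H$ by replacing $a$ with $a'$ and with $\hat a$. The first term is $Y$-measurable. Under $P_0$, the variable $X_j\cdot\hat y$ is standard normal and independent of $(e\cdot\hat y)^2$, which equals $n(\sigma^4/\tau^2+o(1))$ w.o.p. Set
$$J_\ell=\frac1{\tau^2}+\frac{Q_{jj}\,\beta^{\rm T}Q\beta}{\sigma^4}=\frac1{\tau^2}+\frac{\gamma^2\|\beta\|^2}{\tau^2(1+\gamma)(\tau^2+\gamma\sigma^2)}.$$
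As $\ell\to\infty$, $J_\ell\to J$.

Given $Y$, the tree of $j$ is independent of the other trees. So the joint law is unchanged if both copies of that tree are transformed by one Haar orthogonal map of $\mathbf y^\perp$.

Apply (F2) to this map, evaluate the Frobenius norm by (7), and integrate the normal variable $X_j\cdot\hat y$. Since $\sigma^4/\tau^2+\beta^{\rm T}\Gamma\beta=\sigma^2$, for fixed $t_1,t_2,t_3$ we obtain
$$E_0\Big[1_{\mathcal G}\,e^{b(t_1H+t_2H'+t_3\hat H)/\sigma^2}\Big]\le p^{\,r\{(t_1+t_2+t_3)^2J_\ell+(t_1^2+t_2^2)(\sigma^{-2}-J_\ell)\}+o(1)}. \tag{12}$$
Here $\mathcal G$ is the $Y$-measurable event that $\|\mathbf y\|\le C\sqrt n$, $\|\hat a_i\|\le C$ and $|\|X_i\|^2/n-1|\le n^{-1/4}$ for all roots. On $\mathcal G$, the same calculation bounds every fixed moment of the exponential by $p^{O(1)}$ without using (7). By Cauchy–Schwarz, failures of (7) therefore do not affect (12). Also $P_j(\mathcal G)\to1$, because $\mathcal G$ holds w.o.p. under $P_0$.

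Let $T=b\hat H/\sigma^2$. The choices $(1,1,-1)$ and $(1,0,t)$ in (12) give
$$E_j[1_{\mathcal G}\bar\Lambda e^{-T}]\le p^{-rJ_\ell+o(1)},\qquad E_j[1_{\mathcal G}e^{tT}]\le p^{rJ_\ell(2t+t^2)+o(1)}.$$
Apply Markov's inequality to both, with $t>0$ small. For every $\eta>0$,
$$P_j(\bar\Lambda>p^{rJ_\ell+\eta})\to0. \tag{13}$$

Let $\psi$ be the probability that the rule selects $j$, viewed as a function of $(Y,\Phi)$. Let $\varphi=\bar\Lambda1\{\bar\Lambda\le p^{rJ_\ell+\eta}\}$. We use Lemma 6.3, and then Lemma 6.8 with $\Lambda$ truncated at a large power of $p$. This gives
$$P_j(j\in\hat{\mathcal S})=E^{\rm full}[\Lambda\psi]+o(1)=E^{\rm full}[\bar\Lambda\psi]+o(1).$$
By (13) we may replace $\bar\Lambda$ with $\varphi$. Lemmas 6.8 and 6.3 then give
$$P_j(j\in\hat{\mathcal S})\le p^{rJ_\ell+\eta}\big\{P_0(j\in\hat{\mathcal S})+p^{-1+o(1)}\big\}+o(1),$$
uniformly in $j$. Average over $j$, using $\sum_jP_0(j\in\hat{\mathcal S})\le p^\nu$. Choosing $\ell$ and $\eta$ with $\nu+rJ_\ell+\eta<1$ proves (ii). □

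*Proof of Theorem 3.2.* Let $\zeta=\sqrt nR_{12}$. Lemmas 6.7 and 6.8 apply with roots $1,2$ and $\beta=0$, so that $Q=q_\ell\mathbf I$. Independence and rotation invariance of the two trees give
$$E\{E(\zeta\mid Y)\}^2=E[(a_1\cdot a_1')(a_2\cdot a_2')]+o(1)\to q_\ell^2 .$$
Under $E^{\rm full}$, every estimator of $\zeta$ therefore has risk at least $1-q_\ell^2-o(1)$.

Truncate both $\zeta$ and the estimator to $[-K,K]$, which cannot increase the loss. Lemmas 6.3 and 6.8 transfer the bounded loss to the actual model. Since $E\zeta^4\le3$, letting $K\to\infty$ and then $\ell\to\infty$ gives the lower bound.

For $\rho\le1$, the estimator zero attains it. For $\rho>1$, run Steps 2 and 3 with $\{1\}$ in place of $\hat{\mathcal S}_1$. By Lemma 6.6,
$$q^2\sqrt n\,G_{21}=q^2\sqrt n\,z_1\cdot z_2+o_P(1).$$
Condition on the Gram matrix within each of the two ideal trees. Rotation invariance gives
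$$E(\zeta-q^2\sqrt n\,z_1\cdot z_2)^2\to1-2q^2+q^4q^{-2}=1-q^2.$$
Truncating the estimator at a sufficiently slowly growing level proves the upper bound. □

It remains to treat $\rho=0$ and $\rho=\infty$. A matrix thresholded at $\alpha$ determines those thresholded at larger values. For $\rho=0$, the lower bounds therefore follow from those at $\rho=1$, and the matching procedures do not use $\tilde{\mathbf R}$. For $\rho=\infty$, the upper bounds follow by letting a finite $\rho$ grow. In that case $J=\sigma^{-2}$, and $\log\Lambda=(r/\sigma^2+o_P(1))\log p$ under $P_j$. Hence $P_j(j\in\hat{\mathcal S})\le p^{rJ+\eta}P_0(j\in\hat{\mathcal S})+o(1)$ even for rules that see the full data, and Theorem 3.1(ii) follows as before.
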